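\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Forecasting by aggregation: an oracle bound at the optimal numerical cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the prediction of a Causal Bernoulli Shift from $T$ observations by the Gibbs predictor, computed with the Metropolis--Hastings algorithm. Sanchez-Perez proved an oracle inequality with remainder $\log^3T/T^{1/2}$ for this procedure. The accompanying bound on the number of iterations is exponential in $T$, even for a Gaussian autoregression. We show that convergence of the chain is not needed: at each iteration, its risk is at most that of the best candidate proposed so far, up to a statistical error. Under weaker assumptions, this gives the remainder $\log^2T/T^{1/2}$ after a number of iterations proportional to the inverse prior mass of a neighbourhood of the oracle. In the worst case, this cost is optimal among all algorithms with black-box access to the predictors, and this remainder is optimal among all mixtures of the predictors. The results extend to heavy-tailed innovations. For a Gaussian AR$(d)$ process, $T^{\max(d,2)/4}$ iterations of the original sampler suffice, and $O(\log^2T)$ suffice with a multiscale proposal.
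\end{abstract}

\section{Introduction}

Our aim is to predict a stationary time series from its past, given a sample of size $T$ and a family of predictors. We use exponential weights, and we ask how much computation is needed to do almost as well as the best member of the family.

Oracle inequalities for the exponentially weighted average, or Gibbs predictor, come from the PAC-Bayesian approach \cite{Catoni}. They were established for Causal Bernoulli Shifts (CBS) in \cite{AW}, and for bounded weakly dependent series with general losses in \cite{ALW}. They involve a distribution on the parameters which usually has to be approximated.

Sanchez-Perez \cite[Theorem 4.1]{SP} proved an inequality for the average of $n$ steps of a uniformly ergodic Markov chain. With probability $1-\eps$, its excess risk is of order $(\log^3T+\log T\log(1/\eps))/T^{1/2}$, provided that
\begin{equation}\label{eq:M}
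n\geq M(T,\eps)=\frac{A_{\eta,T}^2\,T}{\eps^2\log^6T}\;.
\end{equation}
Here $A_{\eta,T}$, recalled in \eqref{eq:A}, involves the inverse of the ergodicity constant. For a Gaussian autoregression of variance $\gamma_0$, the resulting bound on $n$ grows like $\exp(\gamma_0T/16)$. That paper identifies this growth as its chief limitation and raises the question of better proposals.

Other work approaches the computation in several ways. Variational approximations can retain the oracle inequality \cite{ARC}, but they leave an optimisation problem to solve. Polynomial mixing times are known when the target is close to a Gaussian \cite{BC,TY}. For importance sampling \cite{CD} and for the independence sampler \cite{Brown}, the number of draws needed to approximate all bounded integrals is understood in terms of the importance weights. Generalisation bounds valid without mixing appear in \cite{Harel,MMP} for independent data. The bound of \cite{Harel} on the gap between true and empirical risks is of order $(\eta/T)^{1/2}$ at learning rate $\eta$, which is $T^{-1/4}$ in our regime. Finally, \cite{ZLC} analyses Langevin dynamics through hitting times instead of mixing times. We borrow this last viewpoint, and from \cite{Harel} the idea that invariance of the Gibbs measure is useful before equilibrium.

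Our central result, Theorem~\ref{th:any}, compares a Metropolis--Hastings chain at any time with the candidate of smallest \emph{true} risk that it has seen. It needs no convexity or smoothness in the parameter, and no uniform control of the empirical risk. It improves the theorem of \cite{SP} in four respects.
\begin{enumerate}
\item \emph{Cost.} If $1/N_T$ is the prior mass that \cite{SP} assumes near the oracle, then $N_T\log(3/\eps)$ iterations suffice (Theorem~\ref{th:main}). Every black-box algorithm needs of the order of $N_T$ (Theorem~\ref{th:cost}).
\item \emph{Rate.} The remainder becomes $(\log^2T+\log(1/\eps))/T^{1/2}$. No mixture of the predictors has a better order in $T$ in the worst case (Theorem~\ref{th:rate}).
\item \emph{Assumptions.} The Lipschitz coefficients of the CBS only have to be summable. A moment of order $\alpha\in(1,2]$ may replace the exponential moment, with a rate that is again optimal for mixtures (Corollary~\ref{cor:heavy}).
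\item \emph{Autoregression.} The cost is polynomial in $T$ for the unmodified algorithm of \cite{SP}, and $O(\log^2T)$ with another proposal (Theorem~\ref{th:AR}).
\end{enumerate}

Section~\ref{sec:setting} gives the assumptions and Section~\ref{sec:gibbs} treats the exact predictor. Section~\ref{sec:mcmc} contains the main results and the lower bounds. The autoregressive case is in Section~\ref{sec:AR}, a discussion in Section~\ref{sec:disc}, and the proofs in Section~\ref{sec:proofs}.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $\nu[h]=\int h\,\dd\nu$. All functions are assumed jointly measurable in their arguments, and $\eps$ always lies in $(0,1)$.

\section{Problem statement and assumptions}\label{sec:setting}

A stable autoregression
\begin{equation}\label{eq:AR}
X_t=\sum_{j=1}^d\theta^*_jX_{t-j}+\sigma\xi_t
\end{equation}
is a linear function of its present and past innovations, with geometrically decreasing coefficients. The following model keeps only the Lipschitz character of this representation. The series and its innovations take values in subsets of Euclidean spaces, whose dimensions play no role in our upper bounds.

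\begin{itemize}
\item[\textbf{(M)}] $X_t=H(\xi_t,\xi_{t-1},\ldots)$ for $t\in\Z$, where the $\xi_t$ are independent copies of an integrable variable $\xi$, and
\[
\|H(u)-H(v)\|\leq\sum_{j\geq0}A_j\|u_j-v_j\|\;,\qquad 0<A_*=\sum_{j\geq0}A_j<\infty\;.
\]
\end{itemize}
The stronger condition $\sum_jjA_j<\infty$ is imposed in \cite{SP}, together with the next one. We use the latter only where indicated.
\begin{itemize}
\item[\textbf{(I)}] $\EE[\exp(A_*\|\xi\|)]<\infty$.
\end{itemize}

We observe $X_1,\ldots,X_T$, with $T\geq4$. The risk of a predictor $f$ is
\[
R(f)=\EE\big[\ell\big(f(Y_{t-1},Y_{t-2},\ldots),Y_t\big)\big]\;,
\]
where $Y$ is an independent copy of $X$ and the expectation is over $Y$ alone.
\begin{itemize}
\item[\textbf{(L)}] $\ell(y,z)=g(y-z)$, where $g$ is non-negative, convex and $K$-Lipschitz, with $K>0$.
\end{itemize}

We are given predictors $\{f_\theta,\theta\in\Theta\}$ and a prior $\pi$ on $\Theta$, all of which may depend on $T$. We put $R(\theta)=R(f_\theta)$, $R_*=\inf_\Theta R$ and
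\[
p(u)=\pi\{\theta:R(\theta)\leq u\}\;.
\]
\begin{itemize}
\item[\textbf{(P-1)}] Each $f_\theta$ uses $d(\theta)\leq d_T\leq T/2$ past values, and
\[
\|f_\theta(y)-f_\theta(z)\|\leq\sum_{j=1}^{d(\theta)}l_j(\theta)\|y_j-z_j\|\;,\qquad l_j(\theta)\geq 0\;,\quad\sum_jl_j(\theta)\leq L\;.
\]
\end{itemize}
Assumptions (M), (L) and (P-1) are in force throughout. They imply that every $R(\theta)$ is finite. The remaining conditions serve for the comparison with \cite{SP}.
\begin{itemize}
\item[\textbf{(P-2)}] $1+L\leq\log T$.
\item[\textbf{(P-3)}] $\Theta\subseteq\R^{n_T}$, and for all $\theta,\theta'\in\Theta$,
\[
\EE\|(f_\theta-f_{\theta'})(Y_{t-1},Y_{t-2},\ldots)\|\leq\mathcal D\,d_T^{1/2}\|\theta-\theta'\|\;.
\]
\item[\textbf{(P-4)}] There are $\theta_T\in\Theta$ and constants $\gamma\geq1$ and $\mathcal C_2,\mathcal C_3\in(0,1]$ such that $n_T\leq\log^\gamma T$ and
\[
\pi\big(B(\theta_T,\mathcal C_3/T)\cap\Theta\big)\geq\frac1{N_T}\;,\qquad N_T=\frac1{\mathcal C_2}\Big(\frac T{\mathcal C_3}\Big)^{n_T^{1/\gamma}}.
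\]
\end{itemize}
Note that $\log N_T=O(\log^2T)$. In \cite{SP} it is also assumed that $R(\theta_T)\leq R_*+\mathcal C_1\log^3T/T^{1/2}$. We leave this approximation error aside and compare directly with $R(\theta_T)$.

\section{Prediction via aggregation}\label{sec:gibbs}

\subsection{Gibbs predictor}

The empirical risk is
\[
r(\theta)=\frac1{T-d(\theta)}\sum_{t=d(\theta)+1}^T\ell\big(f_\theta(X_{t-1},\ldots,X_{t-d(\theta)}),X_t\big)\;.
\]
For a learning rate $\eta>0$, the Gibbs measure and the Gibbs predictor are
\[
\hat\pi(\dd\theta)=\frac{\e^{-\eta r(\theta)}}{\pi[\e^{-\eta r}]}\,\pi(\dd\theta)\;,\qquad \hat f_\eta=\int f_\theta\,\hat\pi(\dd\theta)\;.
\]

\subsection{PAC-Bayesian inequality}

The arguments of \cite{AW,SP} truncate the innovations. We use a random compensator instead, as in the self-normalised inequalities of \cite{Delyon,KS}. Under (P-1), one compensator serves for all $\theta$. Set $\psi(x)=\min(x^2,|x|)$ and $\kappa=2K(1+L)A_*$. For $s\leq T$, set
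\[
\chi_s=\|\xi_s\|+\EE\|\xi\|\;,\qquad w_s=\frac1{TA_*}\sum_{t=\max(1,s)}^TA_{t-s}\;.
\]
Then $0\leq w_s\leq1/T$ and $\sum_{s\leq T}w_s=1$. The compensator is
\begin{equation}\label{eq:W}
W=\frac1\eta\sum_{s\leq T}\big\{\psi(\eta\kappa w_s\chi_s)+\EE\psi(\eta\kappa w_s\chi_s)\big\}\;.
\end{equation}

\begin{proposition}\label{prop:W}
\emph{(i)} Let $\alpha\in[1,2]$ with $\EE\|\xi\|^\alpha<\infty$, and let $V_\alpha=\sum_sw_s\chi_s^\alpha+\EE\chi_0^\alpha$. Then
\[
W\leq\kappa^\alpha(\eta/T)^{\alpha-1}V_\alpha\;.
\]
Moreover $\EE V_\alpha=2\EE\chi_0^\alpha$, and for a fixed process $V_\alpha\to2\EE\chi_0^\alpha$ in probability as $T\to\infty$.

\emph{(ii)} Assume (I), and let $\phi=\EE[\chi_0^2\exp(A_*\chi_0/2)]<\infty$. If $\eta\kappa\leq A_*T/2$, then with probability at least $1-\eps$,
\[
W\leq\frac{2\phi\eta\kappa^2}T+\frac{\log(1/\eps)}\eta\;.
\]
\end{proposition}

\begin{theorem}\label{th:exact}
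For all $\eta>0$ and all $u$ with $p(u)>0$, with probability at least $1-\eps$,
\[
R(\hat f_\eta)\leq\frac1\eta\log\hat\pi[\e^{\eta R}]\leq u+2W+\frac1\eta\log\frac1{p(u)\eps^2}\;.
\]
\end{theorem}

Both statements are proved in Section~\ref{sec:pf-exact}, with standard tools. The question is how many iterations a sampler needs to match this bound.

\section{Stochastic approximation}\label{sec:mcmc}

Let $(\theta_i)_{i\geq0}$ be, given the sample, a Markov chain with invariant law $\hat\pi$ and kernel $P$. Its starting point $\theta_0$ is deterministic. (The symbol $\theta_T$ is reserved for the parameter in (P-4).) For integers $0\leq b<n$ we consider
\[
\bar f_{b,n}=\frac1{n-b}\sum_{i=b}^{n-1}f_{\theta_i}\;.
\]
The predictor of \cite{SP} is $\bar f_{0,n}$. Probabilities now refer to the joint law of the innovations and the chain.

\subsection{Metropolis--Hastings algorithm}

Let $q$ be a proposal density with respect to $\pi$, possibly depending on the sample. At step $j\geq1$, a candidate $\zeta_j$ is drawn from $q(\theta_{j-1},\cdot)\,\pi$. It is accepted, so that $\theta_j=\zeta_j$, with probability
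\[
\min\Big\{1,\frac{q(\zeta_j,\theta_{j-1})}{q(\theta_{j-1},\zeta_j)}\,\e^{\eta r(\theta_{j-1})-\eta r(\zeta_j)}\Big\}\;.
\]
Otherwise $\theta_j=\theta_{j-1}$. We allow $\pi[q(\theta,\cdot)]\leq1$, to accommodate draws that fall outside $\Theta$. With the missing probability there is no candidate, the chain stays in place, and we put $R(\zeta_j)=\infty$. We also put $\zeta_0=\theta_0$.
\begin{itemize}
\item[\textbf{(Q)}] The chain is of this form, and $0<\ql\leq q\leq\qu<\infty$ for deterministic numbers $\ql$ and $\qu$.
\end{itemize}
The sampler implemented in \cite{SP} has $q\equiv1$. Any proposal with a bounded density satisfies (Q) after being mixed with the prior. The number $\qu$ will enter only through its logarithm.

\subsection{Upper bounds for the computation}

We begin with the chains covered by \cite[Theorem 4.1]{SP}. They are assumed to satisfy, for some function $\beta\in(0,1)$ of the sample,
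\begin{equation}\label{eq:erg}
\|P^i(\theta,\cdot)-\hat\pi\|_{TV}\leq2(1-\beta)^i\qquad\text{for all }\theta\in\Theta,\ i\geq0\;.
\end{equation}
The constant in \eqref{eq:M} is
\begin{equation}\label{eq:A}
A_{\eta,T}=3K\,\EE\Big[\beta^{-1}\sup_{\theta\in\Theta}\|(f_\theta-\hat f_\eta)(Y_{t-1},Y_{t-2},\ldots)\|\Big]\;,
\end{equation}
evaluated at $\eta=\eta_T=T^{1/2}/(4\log T)$.

\begin{proposition}\label{prop:erg}
Under \eqref{eq:erg}, for all $n\geq1$ and all $u$ with $p(u)>0$, with probability at least $1-2\eps$,
\[
R(\bar f_{0,n})\leq u+2W+\frac1\eta\log\frac{\e}{p(u)\eps^3}+\frac{2A_{\eta,T}}{n\eps}\;.
\]
\end{proposition}

For all these chains, the last term is therefore at most $2\log^3T/T^{1/2}$ once $n\geq M(T,\eps)^{1/2}$. However, $A_{\eta,T}$ itself can be very large, as the next example shows.

Let $X_t=(Z_t,e_t)$ be i.i.d., where $Z_t$ is uniform on the canonical basis of $\R^m$, $m=T^2$, and $e_t$ is an independent uniform sign. Take $g(z,y)=|y|$. For $h\in\{-1,1\}^m$, let $f_h(z,y)=(0,\bar h(z))$, where $\bar h$ is $2$-Lipschitz and equals $h_j$ at the $j$-th basis vector. Put half of the prior mass on the zero predictor and spread the rest uniformly over the $f_h$. All risks equal $1$. If the predictors are labelled by distinct integers, all our assumptions hold for large $T$, with $N_T=T$.

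With probability at least $1/2$, the vectors $Z_1,\ldots,Z_{T-1}$ are distinct. Then $\min r=0$ and, for $\eta\leq T^{1/2}$,
\[
\pi[\e^{-\eta r}]\leq\e^{-\eta}\cosh\big(\eta/(T-1)\big)^{T-1}\leq\e^{1-\eta}\;.
\]
For $q\equiv1$, the constant used in \cite{SP} is $\beta=\pi[\e^{-\eta r}]/\sup\e^{-\eta r}$. It gives $A_{\eta,T}\geq\e^\eta/2$. A cost of order $N_T$ thus cannot come from a better estimate of this constant, and our central result does not use it.

\begin{theorem}\label{th:any}
Assume (Q). Let $\eta>0$, $0\leq b<n$, and let $u$ satisfy $p(u)>0$. Define
\[
B_i=\max\Big\{u,\min_{0\leq j\leq i}R(\zeta_j)\Big\}\;,\qquad
\Delta(u,\eps)=2W+\frac2\eta\log\frac4{p(u)\eps}+\frac3\eta\log\frac{\qu}{\ql}\;.
\]
\emph{(i)} With probability at least $1-\eps$,
\[
R(\bar f_{b,n})\leq\frac1{n-b}\sum_{i=b}^{n-1}B_i+\Delta(u,\eps)\;.
\]
\emph{(ii)} If $b\geq\log(1/\eps)/(\ql\,p(u))$, then with probability at least $1-2\eps$,
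\[
R(\bar f_{b,n})\leq u+\Delta(u,\eps)\;.
\]
\emph{(iii)} With probability at least $1-2\eps$,
\[
R(\bar f_{0,n})\leq u+\Delta(u,\eps)+\frac{2\log(4/\eps)}{\ql\,n}\int_u^{\max(u,R(\theta_0))}\frac{\dd v}{p(v)}\;.
\]
\end{theorem}

The remainder $\Delta$ does not depend on $n$. For $q\equiv1$ it is that of the exact predictor in Theorem~\ref{th:exact}, up to numerical constants. In the setting of \cite{SP} we obtain the following.

\begin{theorem}\label{th:main}
Assume (I) and (P-2)--(P-4). Take $q\equiv1$ and $\eta=T^{1/2}/(4K)$. Suppose that either
\[
n>b\geq N_T\log(3/\eps)\;,\qquad\text{or}\qquad b=0\ \text{ and }\ n\geq \max\{1,R(\theta_0)N_TT^{1/2}/K\}\;.
\]
Then with probability at least $1-\eps$,
\[
R(\bar f_{b,n})\leq R(\theta_T)+\frac K{T^{1/2}}\Big\{\mathcal D+4\phi A_*^2(1+L)^2+8\log N_T+18\log\frac{12}\eps\Big\}\;.
\]
In particular, the remainder is $O\big((\log^2T+\log(1/\eps))/T^{1/2}\big)$.
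\end{theorem}

The gain in cost does not come from the change of learning rate. For $T\geq K^2$, the same proof with $\eta=\eta_T$ gives a remainder of the order stated in \cite{SP} at the same cost. The next result needs none of (I) and (P-2)--(P-4).

\begin{corollary}\label{cor:heavy}
Suppose that $\EE\|\xi\|^\alpha<\infty$ for some $\alpha\in(1,2]$. Let $p(u)>0$, and let $\sigma_\alpha>0$ satisfy $\PP(V_\alpha>\sigma_\alpha^\alpha)\leq\eps/3$. Take $q\equiv1$ and
\[
\lambda=\log\frac{12}{p(u)\eps}\;,\qquad\eta=\frac{T^{1-1/\alpha}\lambda^{1/\alpha}}{\kappa\sigma_\alpha}\;,\qquad n>b\geq\frac{\log(3/\eps)}{p(u)}\;.
\]
Then with probability at least $1-\eps$,
\[
R(\bar f_{b,n})\leq u+8K(1+L)A_*\sigma_\alpha\,(\lambda/T)^{1-1/\alpha}\;.
\]
\end{corollary}

If $\xi$ is not identically zero, Proposition~\ref{prop:W} allows the choice $\sigma_\alpha^\alpha=6\EE\chi_0^\alpha/\eps$. For a fixed process and a fixed $\eps$, it allows $\sigma_\alpha^\alpha=3\EE\chi_0^\alpha$ when $T$ is large.

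Part (i) of Theorem~\ref{th:any} also applies to proposals that use the current state to improve on the prior.

\begin{proposition}\label{prop:local}
Assume (Q). Let $\delta>0$, $c\in(0,1]$ and $u=R_*+\delta$, with $p(u)>0$. Suppose that, for every sample and every current state $\theta$, the candidate $\zeta$ satisfies
\begin{equation}\label{eq:contract}
R(\zeta)-R_*\leq\tfrac14\max\{R(\theta)-R_*,\delta\}
\end{equation}
with probability at least $c$. Let $J\geq0$ be an integer with $R(\theta_0)-R_*\leq2^J\delta$, and let $b_0=\lceil2(J+\log(1/\eps))/c\rceil$. Then for all $n>b\geq b_0$,
\[
\PP\big(R(\bar f_{b,n})>R_*+2\delta\big)\leq3\eps+\PP\big(\Delta(u,\eps/b_0)>\delta\big)\;.
\]
\end{proposition}

\subsection{Lower bounds}\label{sec:lower}

We call points of the unit ball of $\R^D$ \emph{$a$-separated}, for $0<a\leq1$, if they are at distance at least $a$ from each other and from the origin. There are $m$ such points with $a=1$ when $D=m$. For fixed $D$, a grid gives $m$ such points with $a\geq c_Dm^{-1/D}$. In this subsection the series takes values in $\R^D\times\R$, the loss is given by $g(z,y)=|y|$, and $d_T=1$.

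A \emph{procedure of cost $n$} knows $\Theta$, $\pi$, $\ell$ and the sample, and may use randomisation. It learns about the predictors only by choosing successively at most $n$ parameters $\theta$, and receiving each time the whole function $f_\theta$. It returns an arbitrary function $\hat f$ of the last $T$ values of the series. Its other computations are free. The predictor $\bar f_{b,n}$ with $q\equiv1$ is an example.

\begin{theorem}\label{th:cost}
Suppose that $\R^D$ contains $m$ points that are $a$-separated, and let $x_1,\ldots,x_N\in\{0,1/m,\ldots,1\}$. There is a finite family of problems with the following properties.

In each problem, $\|\xi\|\leq1$, $A_0=A_1=1$, $A_j=0$ for $j\geq2$, $L=1$, and $\pi$ is uniform on $N$ parameters, whose risks are $ax_1/2,\ldots,ax_N/2$ in some order.

For every procedure of cost $n\leq N$, every $x\in\{1/m,\ldots,1\}$ and every $t>0$, some problem in the family satisfies
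\[
\PP\Big(R(\hat f)\geq\frac a2(x-t)\Big)\geq\binom{N_x}n\Big/\binom Nn-\frac{4T}{mt^2}\;,\qquad N_x=\#\{i:x_i\geq x\}\;.
\]
\end{theorem}

The ratio of binomial coefficients is the probability that $n$ prior draws without replacement all have risk at least $ax/2$. Hence, whatever the distribution of the risk under the prior, the best of $n$ draws is essentially the best that one can guarantee. This is the benchmark of Theorem~\ref{th:any}(i) for $q\equiv1$. If $N,m\to\infty$ with $N_x/N=1-p$, the bound tends to $(1-p)^n$. So the order $\log(1/\eps)/p(u)$ in Theorem~\ref{th:any}(ii) is necessary for $p(u)\leq1/2$.

\begin{theorem}\label{th:rate}
Let $\alpha\in(1,2]$, $L>0$ and $1\leq m\leq T$. Suppose that $\R^D$ contains $2m$ points that are $a$-separated. There are $2^m$ predictors satisfying (P-1) and $2^m$ i.i.d.\ processes $X_t=\xi_t$ with the following properties. Each process has $\EE\|\xi\|^\alpha\leq1$, and $\|\xi\|\leq1$ if $\alpha=2$. For every possibly randomised estimator $\hat f$ with values in the convex hull of the predictors, one of the processes satisfies
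\[
\PP\Big(R(\hat f)\geq R_*+\frac{aL}{46}\Big(\frac mT\Big)^{1-1/\alpha}\Big)\geq\frac17\;.
\]
\end{theorem}

For $a=1$, $L\geq1$ and the uniform prior, this matches Corollary~\ref{cor:heavy} at a fixed confidence level, up to a numerical factor.

Both lower bounds apply under the assumptions of \cite{SP}, with $\alpha=2$ in the second. Let $T\geq8$, let $1\leq k\leq\log T$ be an integer, and suppose that $\#\Theta\leq T^k$. Identify the parameters with points of $\R^k$ at mutual distance at least $\log T$, and use the uniform prior. If (P-2) holds, the predictors constructed in Section~\ref{sec:pf-lower} differ by at most $\log T$. Then (P-3) and (P-4) hold with $\mathcal D=\gamma=\mathcal C_2=\mathcal C_3=1$, $N_T=T^k$ and $R(\theta_T)=R_*$.
\begin{itemize}
\item In Theorem~\ref{th:cost}, take $N=T^k$, $x_1=0$, $x_2=\cdots=x_N=x=1$, $t=1/2$ and $m=64T$. Every procedure of cost at most $N_T/2$ has, on some problem, excess risk at least $a/4$ with probability at least $1/4$. This excess is $1/4$ for $D=m$, and of order $T^{-1/3}$ already for $D=3$.
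\item In Theorem~\ref{th:rate}, take $L=\log T-1$, $k=\lfloor\log T\rfloor$ and $m=\lfloor k\log_2T\rfloor$. The lower bound has order $\log^2T/T^{1/2}$ for $D=2m$, and $(\log T)^{2-2/D}/T^{1/2}$ for fixed $D$.
\end{itemize}
At a fixed confidence level $\eps<1/7$, the cost with burn-in and the remainder in Theorem~\ref{th:main} therefore have the optimal orders. In particular, the assumptions of \cite{SP} alone do not allow a polynomial cost, since $N_T$ may be $T^{\lfloor\log T\rfloor}$.

\section{Application to the autoregressive process}\label{sec:AR}

We return to the example of \cite[Section 5]{SP}. Let $\mathcal S_k\subset\R^k$ be the open stability domain of order $k$. Consider \eqref{eq:AR} with $\theta^*\in\mathcal S_d$, $\sigma>0$ and standard Gaussian innovations. Take $\ell(y,z)=|y-z|$ and $d_T=\lfloor\log T\rfloor$. The algorithms do not know $d$.

\subsection{Prior and proposals}

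Fix a summable sequence of positive numbers $(c_k)$. The prior draws an order $k\leq d_T$ with probability $c_{k,T}$ proportional to $c_k$, and then $\theta$ uniformly in $\mathcal S_k$. The predictor $f_\theta$ is linear, with $d(\theta)=k$ and coefficient vector
\[
F(\theta)=(\lambda\theta_{(1)},\ldots,\lambda^k\theta_{(k)},0,\ldots,0)\in\R^{d_T}\;,\qquad\lambda=\min\Big\{1,\frac{\log T-1}{\|\theta\|_1}\Big\}\;,
\]
where the $\theta_{(j)}$ are the coordinates of $\theta$. We let $\Theta$ be the disjoint union of $\mathcal S_1,\ldots,\mathcal S_{d_T}$, and start at $\theta_0=0\in\mathcal S_1$. Assumptions (M), (I), (L), (P-1) and (P-2) hold, with $K=1$. For $q\equiv1$ and $\eta=\eta_T$, the predictor $\bar f_{0,n}$ is the output of \cite[Algorithm 2]{SP}.

Our second proposal mixes prior draws with local moves at many scales, a device used for instance in \cite{Kelemen}. With probability $1/2$, draw from $\pi$. Otherwise draw $k$ with probabilities $c_{k,T}$, and $j$ uniformly in $\{0,\ldots,d_T\}$. Then draw $\zeta$ uniformly in the cube of $\R^k$ with half-side $2^{-j}$ centred at $F(\theta)_{1:k}$, and discard it if $\zeta\notin\mathcal S_k$. For $\zeta\in\mathcal S_k$, the density is
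\begin{equation}\label{eq:multi}
q(\theta,\zeta)=\frac12+\frac{\mathrm{vol}(\mathcal S_k)}{2(d_T+1)}\sum_{j=0}^{d_T}2^{(j-1)k}\,\1\big\{\|\zeta-F(\theta)_{1:k}\|_\infty\leq2^{-j}\big\}\;.
\end{equation}
The volumes are known in closed form \cite{Fam}.

\subsection{Number of iterations}

\begin{theorem}\label{th:AR}
There are $C$ and $T_0$, depending only on $\theta^*$, $\sigma$ and $(c_k)$, such that the following holds for $T\geq T_0$ and $\eps\leq1/2$.

\emph{(i)} Let $q\equiv1$, $\eta_T\leq\eta\leq T^{1/2}/4$ and $n\geq2$. With probability at least $1-\eps$,
\[
R(\bar f_{0,n})\leq R_*+C\log\frac1\eps\,\Big\{\frac{\log^2T}{T^{1/2}}+e_d(n)\Big\}\;,
\]
where $e_1(n)=1/n$, $e_2(n)=(\log n)/n$, and $e_d(n)=n^{-2/d}$ for $d\geq3$.

\emph{(ii)} Let $q$ be given by \eqref{eq:multi}, $\eta=T^{1/2}/4$ and $n>b\geq C\log T\log(T/\eps)$. With probability at least $1-\eps$,
\[
R(\bar f_{b,n})\leq R_*+C\,\frac{\log^2T+\log(1/\eps)}{T^{1/2}}\;.
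\]
\end{theorem}

In (i), the numerical term is absorbed as soon as $n\geq T^{\max(d,2)/4}$. For the order $d=8$ simulated in \cite{SP}, this means $T^2$ iterations.

\section{Discussion}\label{sec:disc}

The cost of the oracle inequality is the time needed to propose one good parameter. After that time, invariance of the Gibbs measure keeps the risk small, whether or not the chain has mixed. Without further structure, draws from the prior are optimal for this search. When the risk has a regular minimum, as in Section~\ref{sec:AR}, local moves make the search much shorter.

Our optimality statements have limits. They concern the worst case over the assumptions, with processes that depend on $T$. The exact order in Theorem~\ref{th:rate} uses a growing dimension, and that theorem does not cover predictors outside the convex hull. For the Gaussian autoregression, we claim optimality neither for the exponent $d/4$ nor for the rate. It would be of interest to extend Theorem~\ref{th:any} to the fast rates that \cite{ALW} obtains for the exact predictor under margin and mixing conditions.

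\section{Technical proofs}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:W} and Theorem~\ref{th:exact}}\label{sec:pf-exact}

The first lemma combines the martingale decomposition for Lipschitz functionals (see \cite{DF}) with a variant of an elementary inequality of \cite{Delyon}.

\begin{lemma}\label{lem:laplace}
For all $\theta\in\Theta$, all $\eta>0$ and both signs,
\[
\EE\exp\big(\pm\eta(r(\theta)-R(\theta))-\eta W\big)\leq1\;.
\]
\end{lemma}

\begin{proof}
By (L) and (P-1), replacing the sample by $X'_1,\ldots,X'_T$ changes $r(\theta)$ by at most $2K(1+L)T^{-1}\sum_{t=1}^T\|X_t-X'_t\|$. By (M), replacing the single innovation $\xi_s$ by $\xi'_s$ therefore changes it by at most $\kappa w_s\|\xi_s-\xi'_s\|$. Let $\mathcal F_s=\sigma(\xi_j,j\leq s)$ and
\[
D_s=\EE[r(\theta)\mid\mathcal F_s]-\EE[r(\theta)\mid\mathcal F_{s-1}]\;.
\]
Taking for $\xi'_s$ an independent copy of $\xi_s$ shows that $|D_s|\leq\kappa w_s\chi_s$.

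For all real $x$ we have $\e^{x-\psi(x)}\leq1+x+\psi(x)$. For $|x|\leq1$ this follows from $\e^x\leq1+x+x^2$. For $|x|>1$, the left side is at most $1$ and the right side is at least $1$. Put $\psi_s=\psi(\eta\kappa w_s\chi_s)$. This variable dominates $\psi(\eta D_s)$ and is independent of $\mathcal F_{s-1}$, so
\[
\EE[\e^{\pm\eta D_s-\psi_s}\mid\mathcal F_{s-1}]\leq1+\EE\psi_s\leq\e^{\EE\psi_s}\;.
\]
Hence $\EE\exp\sum_{s=-N}^T(\pm\eta D_s-\psi_s-\EE\psi_s)\leq1$ for every $N$. By reverse martingale convergence and the zero--one law, $\EE[r(\theta)\mid\mathcal F_{-N}]\to\EE r(\theta)=R(\theta)$ almost surely. Fatou's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
For (i), use $\psi(x)\leq|x|^\alpha$ and $w_s^\alpha\leq T^{1-\alpha}w_s$. For the convergence, truncate $\chi_s^\alpha$ at a level $C$. The weighted sum of the truncated variables has variance at most $C^2/T$. The remainder has mean $\EE(\chi_0^\alpha-C)_+$, which tends to $0$ as $C\to\infty$.

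For (ii), put $x_s=\eta\kappa w_s\leq A_*/2$. Since $\e^y\leq1+y\e^y$ for $y\geq0$, we have $\EE\e^{\psi_s}\leq1+\phi x_s^2$. Also $\EE\psi_s\leq\phi x_s^2$ and $\sum_sx_s^2\leq\eta^2\kappa^2/T$. By independence, $\EE\e^{\eta W}\leq\exp(2\phi\eta^2\kappa^2/T)$, and Markov's inequality applies.
\end{proof}

From now on, $p=p(u)$ and $\pi_u=\pi(\cdot\mid R\leq u)$. Define the random level $u'$ by $\e^{\eta u'}=\pi_u[\e^{\eta r}]$. Then
\begin{equation}\label{eq:uprime}
\e^{\eta(u'-u)}\leq\pi_u[\e^{\eta(r-R)}]\;.
\end{equation}
The variable $W$ is almost surely finite by Proposition~\ref{prop:W}(i) with $\alpha=1$. By Lemma~\ref{lem:laplace}, so is $u'$.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
The first inequality follows from the convexity of $g$ and Jensen's inequality. Jensen's inequality also gives $\pi[\e^{-\eta r}]\geq p\,\pi_u[\e^{-\eta r}]\geq p\,\e^{-\eta u'}$. With \eqref{eq:uprime}, we get
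\[
\hat\pi[\e^{\eta(R-u-2W)}]\leq p^{-1}S_+S_-\;,\qquad S_+=\pi[\e^{\eta(R-r-W)}]\;,\quad S_-=\pi_u[\e^{\eta(r-R-W)}]\;.
\]
Lemma~\ref{lem:laplace} and Tonelli's theorem give $\EE S_\pm\leq1$, so $\EE(S_+S_-)^{1/2}\leq1$. Hence $S_+S_-\leq\eps^{-2}$ with probability at least $1-\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:any}}

We write $\PP_\xi$ and $\EE_\xi$ for probability and expectation given all the innovations. Let $\varrho=\qu/\ql\geq1$ and $\Lambda=\varrho/p\geq1$. For $v\geq u$, let
\[
\tau_v=\inf\{j\geq1:R(\zeta_j)\leq v\}\;,\qquad\tau=\tau_u\;.
\]
Whatever the past, a candidate has risk at most $v$ with probability at least $\ql\,p(v)$. Therefore
\begin{equation}\label{eq:tau}
\PP_\xi(\tau_v>j)\leq(1-\ql\,p(v))^j\;,\qquad\qu\sum_{j\geq1}\PP_\xi(\tau\geq j)\leq\Lambda\;.
\end{equation}
The event $\{\tau\geq j\}$ is determined by the first $j-1$ steps. The empirical counterpart of $B_i$ is
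\[
U_i=\max\Big\{u',\min_{0\leq j\leq\min(i,\tau)}r(\theta_j)\Big\}\;.
\]

The next lemma is the main step. It shows that, after weighting by $\e^{-\eta U_i}$, the law of $\theta_i$ is dominated by a multiple of the unnormalised Gibbs measure, apart from an atom at $\theta_0$. The multiple does not depend on $i$. A related unweighted bound, for the independence sampler started from its proposal, occurs in the proof of \cite[Theorem 3]{Brown}.

\begin{lemma}\label{lem:dom}
For every $i\geq0$ and every measurable $h\geq0$, almost surely,
\[
\EE_\xi\big[h(\theta_i)\e^{-\eta U_i}\big]\leq h(\theta_0)\e^{-\eta r(\theta_0)}+3\Lambda\,\pi[h\e^{-\eta r}]\;.
\]
\end{lemma}

\begin{proof}
Let $\mu=\e^{-\eta r}\pi$. Accepted moves from $\theta$ have density
\[
\tilde q(\theta,\theta')=\min\big\{q(\theta,\theta'),\ q(\theta',\theta)\e^{\eta r(\theta)-\eta r(\theta')}\big\}
\]
with respect to $\pi$. Since $\e^{-\eta r(\theta)}\tilde q(\theta,\theta')$ is symmetric, $\mu$ is invariant. Thus $\mu[P^kh]=\mu[h]$ for all $k\geq0$.

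The minimum in $U_i$ is attained at time $0$ or at an acceptance time. Hence
\begin{equation}\label{eq:split}
\e^{-\eta U_i}\leq\e^{-\eta U_0}+\sum_{j=1}^i\1\{\tau\geq j,\ \zeta_j\text{ is accepted}\}\,\e^{-\eta r(\theta_j)}\;.
\end{equation}
Multiply by $h(\theta_i)$ and take expectations. By the Markov property, the $j$-th term of the sum contributes
\[
\EE_\xi\Big[\1\{\tau\geq j\}\int\tilde q(\theta_{j-1},\theta)\,P^{i-j}h(\theta)\,\mu(\dd\theta)\Big]\leq\qu\,\PP_\xi(\tau\geq j)\,\mu[h]\;.
\]
By \eqref{eq:tau}, these contributions add up to at most $\Lambda\mu[h]$.

It remains to bound $\e^{-\eta U_0}P^ih(\theta_0)$. Let $r_0=r(\theta_0)$, and let $q_0=\pi[\tilde q(\theta_0,\cdot)]$ be the acceptance probability at $\theta_0$. By Jensen's inequality,
\[
q_0\geq\ql\,p\;\pi_u\Big[\frac1{1+\e^{\eta(r-r_0)}}\Big]\geq\frac{\ql\,p}{1+\e^{\eta(u'-r_0)}}\geq\frac{\ql\,p}2\,\e^{\eta(r_0-U_0)}\;.
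\]
We decompose according to the first acceptance and use $\tilde q(\theta_0,\cdot)\,\pi\leq\qu\,\e^{\eta r_0}\mu$:
\begin{align*}
P^ih(\theta_0)&=(1-q_0)^ih(\theta_0)+\sum_{j=1}^i(1-q_0)^{j-1}\pi\big[\tilde q(\theta_0,\cdot)P^{i-j}h\big]\\
&\leq h(\theta_0)+\frac{\qu\,\e^{\eta r_0}}{q_0}\,\mu[h]\leq h(\theta_0)+2\Lambda\e^{\eta U_0}\mu[h]\;.
\end{align*}
Since $U_0\geq r_0$, the first term of \eqref{eq:split} contributes at most $h(\theta_0)\e^{-\eta r_0}+2\Lambda\mu[h]$.
\end{proof}

\begin{lemma}\label{lem:record}
For every $i\geq0$, we have $\EE\exp\big(\eta(U_i-B_i-W)\big)\leq3\varrho\Lambda$.
\end{lemma}

\begin{proof}
Whenever step $j$ has a candidate,
\begin{equation}\label{eq:cand}
\e^{\eta r(\theta_j)}\leq\varrho\,\e^{\eta r(\zeta_j)}\;.
\end{equation}
This is clear if the candidate is accepted. If it is rejected, then $\theta_j=\theta_{j-1}$ and the acceptance probability was less than $1$, which gives \eqref{eq:cand}.

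Let $j^*$ minimise $R(\zeta_j)$ over $0\leq j\leq\min(i,\tau)$. Then $B_i=\max\{u,R(\zeta_{j^*})\}$ and $U_i\leq\max\{u',r(\theta_{j^*})\}$. By \eqref{eq:uprime} and \eqref{eq:cand},
\[
\e^{\eta(U_i-B_i)}\leq\pi_u[\e^{\eta(r-R)}]+\e^{\eta(r-R)(\theta_0)}+\varrho\sum_{j\geq1}\1\{\tau\geq j\}\,\e^{\eta(r-R)(\zeta_j)}\;,
\]
where steps without a candidate contribute zero. By $q\leq\qu$ and \eqref{eq:tau}, the $\EE_\xi$-expectation of the last term is at most $\varrho\Lambda\,\pi[\e^{\eta(r-R)}]$. Multiplying by $\e^{-\eta W}$ and applying Lemma~\ref{lem:laplace} gives the bound $2+\varrho\Lambda\leq3\varrho\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
(i) Lemma~\ref{lem:dom} with $h=\e^{\eta R}$, followed by Lemma~\ref{lem:laplace}, gives
\[
\EE\exp\big(\eta(R(\theta_i)-U_i-W)\big)\leq1+3\Lambda\leq4\Lambda\;.
\]
By Lemma~\ref{lem:record} and the Cauchy--Schwarz inequality,
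\[
\EE\exp\Big(\frac\eta2\big(R(\theta_i)-B_i-2W\big)\Big)\leq(12\varrho\Lambda^2)^{1/2}\leq\frac{4\varrho^{3/2}}p\;.
\]
By convexity of the exponential, the same bound holds when $R(\theta_i)-B_i$ is replaced by its average over $b\leq i<n$. By convexity of $g$, the average of the $R(\theta_i)$ is at least $R(\bar f_{b,n})$. Markov's inequality gives (i).

(ii) By \eqref{eq:tau}, $\PP(\tau>b)\leq\eps$. On $\{\tau\leq b\}$ we have $B_i=u$ for all $i\geq b$.

(iii) All integrals below are over $u\leq v<\max(u,R(\theta_0))$. If this interval is empty, then $B_i=u$ for all $i$ and (i) suffices. Otherwise $B_i-u=\int\1\{\tau_v>i\}\,\dd v$, so that
\[
\sum_{i\geq0}(B_i-u)=\int\tau_v\,\dd v\;.
\]
Put $\lambda_v=\ql\,p(v)\leq1$ and $I=\int\dd v/\lambda_v$. For $x\geq0$, \eqref{eq:tau} gives
\[
\PP(\lambda_v\tau_v>1+x)\leq\PP(\tau_v>\lceil x/\lambda_v\rceil)\leq\e^{-x}\;.
\]
Hence $\EE\e^{\lambda_v\tau_v/2}\leq2\e^{1/2}<4$. Jensen's inequality for the probability measure $\dd v/(I\lambda_v)$ yields $\EE\exp\big(\int\tau_v\,\dd v/(2I)\big)\leq4$. Thus $\int\tau_v\,\dd v\leq2I\log(4/\eps)$ with probability at least $1-\eps$, and we combine this with (i).
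\end{proof}

\subsection{Proofs of the other upper bounds}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $u=R(\theta_T)+K\mathcal D/T^{1/2}$. By (L) and (P-3), we have $R\leq u$ on $B(\theta_T,\mathcal C_3/T)\cap\Theta$. Hence $p(u)\geq1/N_T$. By (P-2),
\[
\eta\kappa=A_*(1+L)T^{1/2}/2\leq A_*T/2\;.
\]
Proposition~\ref{prop:W}(ii) then shows that, with probability at least $1-\eps/3$,
\[
\Delta(u,\eps/3)\leq\frac K{T^{1/2}}\Big\{4\phi A_*^2(1+L)^2+8\log\frac3\eps+8\log\frac{12N_T}\eps\Big\}\;.
\]
In the first case, apply Theorem~\ref{th:any}(ii) with $\eps/3$. In the second case, apply Theorem~\ref{th:any}(iii) with $\eps/3$. The integral is at most $R(\theta_0)N_T$, so the additional term is at most $2K\log(12/\eps)/T^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
On $\{V_\alpha\leq\sigma_\alpha^\alpha\}$, Proposition~\ref{prop:W}(i) gives
\[
\Delta(u,\eps/3)\leq2(\kappa\sigma_\alpha)^\alpha(\eta/T)^{\alpha-1}+2\lambda/\eta=4\kappa\sigma_\alpha(\lambda/T)^{1-1/\alpha}\;.
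\]
Apply Theorem~\ref{th:any}(ii) with $\eps/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erg}]
We may assume that $A_{\eta,T}<\infty$. Let $\omega=\sup_\Theta R-R_*$. By (L) and the triangle inequality, $\omega\,\EE[1/\beta]\leq2A_{\eta,T}/3$. Put
\[
v=u+2W+\eta^{-1}\log\big(1/(p\eps^3)\big)\;,
\]
and let $\Omega$ be the event of Theorem~\ref{th:exact}. On $\Omega$,
\[
\hat\pi[(R-v)_+]\leq\eta^{-1}\hat\pi[\e^{\eta(R-v)}]\leq\eps/\eta\;.
\]
The oscillation of $(R-v)_+$ is at most $\omega$. Summing \eqref{eq:erg} over $i$ gives
\[
\EE\Big[\1_\Omega\,\frac1n\sum_{i=0}^{n-1}(R(\theta_i)-v)_+\Big]\leq\frac\eps\eta+\frac{2\omega\,\EE[1/\beta]}n\leq\frac\eps\eta+\frac{2A_{\eta,T}}n\;.
\]
Markov's inequality and the convexity of $g$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Call a step successful if \eqref{eq:contract} holds, and let $S$ count the successes among the first $b_0$ steps. Successive conditioning gives $\EE\e^{-S}\leq(1-c/2)^{b_0}$. Hence $\PP(S<J)\leq\e^{J-cb_0/2}\leq\eps$.

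Apply Theorem~\ref{th:any}(i) at level $\eps/b_0$ to $(b,n)$ and to each pair $(i,i+1)$ with $0\leq i<b_0$. Outside an event of the stated probability, we obtain $S\geq J$ and
\[
R(\theta_i)\leq B_i+\delta\quad(i<b_0)\;,\qquad R(\bar f_{b,n})\leq B_{b_0}+\delta\;.
\]
The sequence $e_i=B_i-R_*$ is non-increasing and satisfies $\delta\leq e_i\leq2^J\delta$. For $i<b_0$ we have $R(\theta_i)-R_*\leq2e_i$, so a success at step $i+1$ gives $e_{i+1}\leq\max(\delta,e_i/2)$. There are at least $J$ successes, hence $e_{b_0}=\delta$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:pf-lower}

Given $a$-separated points $z_j$, let $\varphi_j(z)=(a/2-\|z-z_j\|)_+$. Then $\varphi_j(0)=0$ and $\varphi_j(z_i)=(a/2)\1\{i=j\}$. At any point, at most one $\varphi_j$ is positive. If $\varphi_i(z)>0$ and $\varphi_j(z')>0$ with $i\neq j$, the triangle inequality gives $\varphi_i(z)+\varphi_j(z')\leq\|z-z'\|$. Consequently $\sum_jh_j\varphi_j$ is $1$-Lipschitz whenever all $|h_j|\leq1$.

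The first proof hides the good parameters at random, as is usual in black-box optimisation \cite{NY}. We must also make sure that the observations do not reveal a good predictor.

\begin{proof}[Proof of Theorem~\ref{th:cost}]
The problems are indexed by $h\in\{-1,1\}^m$ and a permutation $\iota$ of $\Theta=\{1,\ldots,N\}$. Let the labels $I_s$ be i.i.d.\ uniform on $\{1,\ldots,m\}$, and let $\xi_s=z_{I_s}$. Define
\[
X_s=\Big(\xi_s,\sum_jh_j\varphi_j(\xi_{s-1})\Big)=\Big(z_{I_s},\frac a2h_{I_{s-1}}\Big)\;,\qquad
f_\theta(z,y)=\Big(0,\sum_{j>mx_{\iota(\theta)}}h_j\varphi_j(z)\Big)\;.
\]
The loss of $f_\theta$ at time $s$ is $(a/2)\1\{I_{s-1}\leq mx_{\iota(\theta)}\}$. The family therefore has the stated properties.

Draw $h$ and $\iota$ uniformly and independently. It suffices to prove the bound on average over them. We may assume that the procedure inspects exactly $n$ distinct parameters. Condition on $h$, the sample, the internal randomness, and the values of $\iota$ at the parameters already inspected. The value of $\iota$ at the next parameter is then uniform among the unused values. So the event $\Omega$ that $x_{\iota(\theta)}\geq x$ for all inspected $\theta$ has probability $\binom{N_x}n/\binom Nn$.

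Let $\tilde f$ be the output when the terms with $j\leq mx$ are deleted from every answer, the procedure being extended arbitrarily to such answers. On $\Omega$ we have $\tilde f=\hat f$. Moreover, $\tilde f$ depends on $(h_j)_{j\leq mx}$ only through $h_{I_0},\ldots,h_{I_{T-1}}$.

Let $Y$ be a copy of the series with the same $h$ and independent labels $I'_s$. Let $\hat y$ be the last coordinate of $(2/a)\tilde f(Y_{-1},\ldots,Y_{-T})$, clipped to $[-1,1]$. Clipping can only reduce the loss, and $|\hat y-h_j|=1-\hat yh_j$. Hence
\[
R(\tilde f)\geq\frac a2(x-G)\;,\qquad G=\EE_Y\big[\hat y\,h_{I'_{-1}}\1\{I'_{-1}\leq mx\}\big]\;.
\]
Write $G^2$ as an expectation over two such copies, with labels $I'$ and $I''$, and condition on all the labels. Suppose that $I'_{-1}\leq mx$ differs from the $3T+1$ labels
\[
I_0,\ldots,I_{T-1},\qquad I'_{-T-1},\ldots,I'_{-2},\qquad I''_{-T-1},\ldots,I''_{-1}\;.
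\]
Then the centred sign $h_{I'_{-1}}$ is independent of all the other factors, and the conditional expectation vanishes. Otherwise the product is at most $1$ in absolute value, and it is zero if $I'_{-1}>mx$. Thus $\EE G^2\leq(3T+1)/m\leq4T/m$, and $\PP(G>t)\leq4T/(mt^2)$. On $\Omega\cap\{G\leq t\}$ we have $R(\hat f)\geq a(x-t)/2$.
\end{proof}

The second proof uses Assouad's method (see \cite[Chapter 2]{Tsybakov}).

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Label the points $z_{j,e}$, with $1\leq j\leq m$ and $e=\pm1$. Set
\[
(w,\omega)=\begin{cases}\big(1,(m/(8T))^{1/2}\big)&\text{if }\alpha=2\;,\\ \big(m/(2T),1/2\big)&\text{if }\alpha<2\;,\end{cases}\qquad S=w^{-1/\alpha}\;.
\]
In both cases $\omega\leq1/2$ and $w\omega^2=m/(8T)$. For $h\in\{-1,1\}^m$, let $X_t=(Z_t,0)$ be i.i.d., with
\[
\PP(Z_t=Sz_{j,e})=\frac w{2m}(1+\omega eh_j)\;,\qquad\PP(Z_t=0)=1-w\;.
\]
The moment conditions hold. For $\theta\in\{-1,1\}^m$, the predictor
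\[
f_\theta(z,y)=\Big(0,LS\sum_j\varphi_{j,-\theta_{(j)}}(z/S)\Big)
\]
is $L$-Lipschitz. Its last coordinate is non-negative, so the risk is linear on mixtures. Moreover
\[
R(\theta)=\frac{aLSw}{4m}\sum_j(1-\omega\theta_{(j)}h_j)\;.
\]
For $\hat f=\int f_\theta\,\hat\rho(\dd\theta)$, it follows that
\[
R(\hat f)-R_*=\frac{aLSw\omega}2\,G\;,\qquad G=\frac1m\sum_j\hat\rho(\theta_{(j)}\neq h_j)\in[0,1]\;.
\]

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of their samples is
\[
T\,\frac{w\omega}m\log\frac{1+\omega}{1-\omega}\leq\frac{4Tw\omega^2}m=\frac12\;.
\]
By Pinsker's inequality, the probabilities of any event under these laws differ by at most $1/2$. For uniform $h$, each coordinate of a draw from $\hat\rho$ is therefore wrong with probability at least $1/4$. So $\EE G\geq1/4$, which implies $\PP(G\geq1/8)\geq1/7$. The same bound then holds for some fixed $h$. Finally, in both cases,
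\[
\frac{Sw\omega}{16}\geq\frac1{32\sqrt2}\Big(\frac mT\Big)^{1-1/\alpha}\;,
\]
and $32\sqrt2<46$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:AR}}

All constants below depend only on $\theta^*$, $\sigma$ and $(c_k)$. For $\theta\in\mathcal S_k$ we have $|\theta_{(j)}|\leq\binom kj$. Hence $\|\theta\|_1\leq2^k$ and $\mathrm{vol}(\mathcal S_k)\leq2^{k(k+1)}$. Take $T$ with $\log T\geq2^d+1$. Then $d\leq d_T$, and on $\mathcal S_d$ the map $F$ only appends zeros.

The prediction error of $f_\theta$ is a centred Gaussian variable, so
\[
R(\theta)=\EE|\xi|\,\big\{\sigma^2+(F(\theta)-F(\theta^*))'\,\Gamma\,(F(\theta)-F(\theta^*))\big\}^{1/2}\;,
\]
where $\Gamma$ is the covariance matrix of $d_T$ consecutive values. The spectral density of $X$ is bounded above and away from zero. The eigenvalues of $\Gamma$ therefore lie in a compact subset of $(0,\infty)$ that does not depend on $T$. With $\rho(\theta)=\|F(\theta)-F(\theta^*)\|$, we obtain constants $0<c_-\leq1\leq c_+$ such that
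\begin{equation}\label{eq:quad}
c_-\psi(\rho(\theta))\leq R(\theta)-R_*\leq c_+\psi(\rho(\theta))\;.
\end{equation}
The set $\mathcal S_d$ is open and $c_{d,T}\geq c_d/\sum_kc_k$. Integrating over a ball of $\R^d$ centred at $\theta^*$ gives, for some $c_0>0$,
\begin{equation}\label{eq:mass}
p(R_*+x)\geq c_0\min(x,1)^{d/2}\qquad(x>0)\;.
\end{equation}
In both parts $\eta\leq T^{1/2}/4$, so Proposition~\ref{prop:W}(ii) applies.

\medskip\noindent
(i) Take $u=R_*+\delta$ with $\delta=\max(T^{-1/2},n^{-2/d})$. Then $\delta\leq T^{-1/2}+2e_d(n)$, and $\log(1/p(u))\leq C\log T$ by \eqref{eq:mass}. With probability at least $1-\eps/3$,
\[
\Delta(u,\eps/3)\leq C\log(1/\eps)\log^2T/T^{1/2}\;.
\]
Since $R(\theta_0)=\EE|X_0|$ is a constant, \eqref{eq:mass} also gives
\[
\frac1n\int_u^{\max(u,R(\theta_0))}\frac{\dd v}{p(v)}\leq\frac Cn\Big(1+\int_{n^{-2/d}}^1x^{-d/2}\,\dd x\Big)\leq C'e_d(n)\;.
\]
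Apply Theorem~\ref{th:any}(iii) with $\eps/3$.

\medskip\noindent
(ii) The density \eqref{eq:multi} satisfies (Q) with $\ql=1/2$ and $\qu=2^{2d_T^2}$. We check \eqref{eq:contract} for any $\delta\geq T^{-1/2}$. Fix a state $\theta$ and put $\rho=\max(\rho(\theta),T^{-1/4})$. By \eqref{eq:quad},
\[
\max\{R(\theta)-R_*,\delta\}\geq c_-\psi(\rho)\;.
\]
Choose $c'\in(0,1]$ such that $B(\theta^*,c')\subset\mathcal S_d$ and $c_+c'^2\leq c_-/4$. Every candidate in the ball $\mathcal B=B(\theta^*,c'\min(\rho,1))$ of $\R^d$ then satisfies \eqref{eq:contract}.

If $\rho>1/2$, the prior component of the proposal hits $\mathcal B$ with probability bounded below by a constant. If $\rho\leq1/2$, let $j\geq0$ be the integer with $2\rho\leq2^{-j}<4\rho$. Then $j\leq\frac14\log_2T-1\leq d_T$. The cube of half-side $2^{-j}$ centred at $F(\theta)_{1:d}$ contains $\mathcal B$, and its volume is at most $(8\rho)^d$. The proposal thus hits $\mathcal B$ with probability at least
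\[
\frac{c_{d,T}}{2(d_T+1)}\,\frac{\mathrm{vol}(\mathcal B)}{(8\rho)^d}\;.
\]
In both cases \eqref{eq:contract} has probability at least $c=c''/\log T$, for a constant $c''\in(0,1]$.

Apply Proposition~\ref{prop:local} with $\eps/4$ and
\[
\delta=C_1\,\frac{\log^2T+\log(1/\eps)}{T^{1/2}}\;,\qquad C_1\geq1\;.
\]
With constants that do not depend on $C_1$, we can take $J\leq C\log T$, and we have
\[
b_0\leq C\log T\log(T/\eps)\;,\qquad\log(1/p(u))\leq C\log T\;,\qquad\log(\qu/\ql)\leq C\log^2T\;.
\]
For $C_1$ large enough, Proposition~\ref{prop:W}(ii) gives $\PP\big(\Delta(u,\eps/(4b_0))>\delta\big)\leq\eps/4$. This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ALW} P.~Alquier, X.~Li and O.~Wintenberger. Prediction of time series by statistical learning: general losses and fast rates. \emph{Dependence Modeling}, 1:65--93, 2013.

\bibitem{ARC} P.~Alquier, J.~Ridgway and N.~Chopin. On the properties of variational approximations of Gibbs posteriors. \emph{J. Mach. Learn. Res.}, 17, 2016.

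\bibitem{AW} P.~Alquier and O.~Wintenberger. Model selection for weakly dependent time series forecasting. \emph{Bernoulli}, 18(3):883--913, 2012.

\bibitem{BC} A.~Belloni and V.~Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. \emph{Ann. Statist.}, 37(4):2011--2055, 2009.

\bibitem{Brown} A.~Brown. Convergence of independence Metropolis--Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531, 2026.

\bibitem{Catoni} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Lecture Notes in Mathematics 1851. Springer, 2004.

\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28(2):1099--1135, 2018.

\bibitem{DF} J.~Dedecker and X.~Fan. Deviation inequalities for separately Lipschitz functionals of iterated random functions. \emph{Stochastic Process. Appl.}, 125(1):60--90, 2015.

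\bibitem{Delyon} B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.}, 14:752--779, 2009.

\bibitem{Fam} A.~T. Fam. The volume of the coefficient space stability domain of monic polynomials. In \emph{IEEE International Symposium on Circuits and Systems}, 1989.

\bibitem{Harel} I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087, 2025.

\bibitem{Kelemen} C.~Kelemen, L.~Szirmay-Kalos, G.~Antal and F.~Csonka. A simple and robust mutation strategy for the Metropolis light transport algorithm. \emph{Computer Graphics Forum}, 21(3):531--540, 2002.

\bibitem{KS} I.~Kuzborskij and C.~Szepesv\'ari. Efron--Stein PAC-Bayesian inequalities. arXiv:1909.01931, 2019.

\bibitem{MMP} A.~Maurer, E.~Mirzaei and M.~Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025.

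\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{SP} A.~Sanchez-Perez. Time series prediction via aggregation: an oracle bound including numerical cost. arXiv:1311.4500, 2013.

\bibitem{TY} R.~Tang and Y.~Yang. On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. arXiv:2206.06491, 2022.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZLC} Y.~Zhang, P.~Liang and M.~Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. In \emph{Conference on Learning Theory}, 2017.

\end{thebibliography}

\end{document}
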